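\documentclass[letterpaper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof of the Uniform-in-Time Weak Expansion for\\ Stochastic Gradient Descent via One-Step Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near a strongly convex local minimum, the expectation of a smooth observable along stochastic gradient descent with step size $\eta$ agrees with the first two terms of a formal series up to $\cO(\eta^2)$, uniformly in time. Feng, Gao, Li, Liu and Lu derived this theorem from long-time estimates on high-order derivatives of both terms. We give a short proof that rests on short-time estimates alone. By the chain rule, one step of the gradient flow contracts a weighted $C^4$ seminorm. The weak error then obeys a contractive linear recursion, whose forcing is bounded by Taylor's formula. No derivative of the correction term has to be estimated, and the observable needs four derivatives instead of six. We also show that the step size threshold in the original statement can be too large, and we determine exactly when the estimate holds up to that threshold.
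\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) with a constant step size does not in general converge to a minimizer. It keeps fluctuating around one, and these fluctuations have been studied both with Markov chain methods \cite{DDB} and with diffusion approximations \cite{LTE,AP}. The classical diffusion approximation is accurate on bounded time intervals. Feng, Gao, Li, Liu and Lu \cite{FGLLL} extracted from it an approximation that remains accurate for all time. The purpose of this paper is to give a simpler proof of their theorem.

Let $f:\R^d\to\R$ be the objective function, and let $f(\cdot;\xi)$, $\xi\in\Xi$, be random functions with $\E_\xi\nabla f(\cdot;\xi)=\nabla f$. In \cite{FGLLL}, $f$ is an empirical loss and $\Xi$ is the finite set of mini-batches. The SGD iterates are
\begin{equation}\label{eq:sgd}
X_{n+1}=X_n-\eta\nabla f(X_n;\xi_n),\qquad n=0,1,\dots,
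\end{equation}
with independent copies $\xi_n$ of $\xi$. We write $\E_x$ for the expectation given $X_0=x$, and $\Sigma(x)$ for the covariance matrix of $\nabla f(x;\xi)$. The second order diffusion approximation of \eqref{eq:sgd} has generator $\cL_1+\eta\cL_2$, where
\[
\cL_1=-\nabla f\cdot\nabla,\qquad
\cL_2=-\tfrac14\nabla|\nabla f|^2\cdot\nabla+\tfrac12\Tr(\Sigma\nabla^2).
\]
Given a test function $\varphi$, expand the solution of the associated backward Kolmogorov equation formally in powers of $\eta$. The first two coefficients solve
\begin{equation}\label{eq:transport}
\partial_tu_0=\cL_1u_0,\quad u_0(\cdot,0)=\varphi;\qquad\qquad
\partial_tu_1=\cL_1u_1+\cL_2u_0,\quad u_1(\cdot,0)=0.
\end{equation}
Put $u^1=u_0+\eta u_1$. The main result of \cite{FGLLL}, Theorem~2 there, is the estimate
\begin{equation}\label{eq:goal}
\sup_{n\ge0}\,\sup_{x\in B}\,\bigl|\E_x\varphi(X_n)-u^1(x,n\eta)\bigr|\le C\eta^2
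\end{equation}
on a ball $B$ around a local minimum, for strongly convex $f(\cdot;\xi)\in C^7(B)$ and for $\varphi\in C^6(B)$.

\subsection{Main Contribution: Long-Time Accuracy from Short-Time Estimates}

The proof of \eqref{eq:goal} in \cite{FGLLL}, which is the only one we know of, has two parts. The first establishes the exponential decay of six spatial derivatives of $u_0$ and four of $u_1$, by energy inequalities along characteristics and inductions on the order. The second expands $u^1$ over each step through iterated integrals of an approximate Kolmogorov equation.

Later uniform-in-time results of second order also rest on the decay of derivatives, as does the criterion of Crisan, Dobson and Ottobre \cite{CDO} for Euler schemes. Li and Wang \cite{LW}, and Br\'ehier, Dambrine and En-Nebbazi \cite{BDE} for Gaussian noise, compare SGD with a modified stochastic differential equation. They therefore need this decay for a second order Kolmogorov equation, and reaching \eqref{eq:goal} from their results would take a further expansion in $\eta$.

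Our proof replaces the first part of the original argument by one application of the chain rule, and the second by Taylor's formula in one variable and an algebraic identity. The estimates on derivatives of $u_1$, the inductions on the order of differentiation and the approximate Kolmogorov equation all drop out, and no stochastic calculus is used. Beyond calculus, we quote only the smoothness of the flow of an ordinary differential equation. The proof requires $\varphi\in C^4$, $f\in C^5$ and $\Sigma\in C^2$. As in \cite{LW}, where $C^4$ test functions also suffice, convexity is needed only for the mean objective once the iterates are confined to $B$.

One hypothesis of the original statement has to be corrected. The explicit threshold $\eta_0$ of \cite{FGLLL} is there to keep the iterates in $B$, but it does not always do so, and \eqref{eq:goal} can then fail (Example~\ref{ex:step}). We prove \eqref{eq:goal} for every $\eta\le\eta_0$ that does keep the iterates in $B$, which includes all $\eta$ below an explicit corrected threshold. We also obtain it on the entire range $\eta\le\eta_0$ in every case in which it is true (Corollary~\ref{cor:range}).

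\subsection{Sketch of the Approach}

Let $S$ be the transition operator of \eqref{eq:sgd}, and let $P_t$ denote composition with the gradient flow at time $t$. Then $u_0=P_t\varphi$, and $u_1=Q_t\varphi$ for a linear operator $Q_t$. The error $F_n=S^n-P_{n\eta}$ of the gradient flow and its proposed approximation $\eta Q_{n\eta}$ satisfy recursions of the same form:
\[
F_{n+1}=F_nP_\eta+S^n(S-P_\eta),\qquad
\eta Q_{(n+1)\eta}=\eta Q_{n\eta}P_\eta+\eta P_{n\eta}Q_\eta .
\]
If the $j$th derivative of a test function is given the weight $\delta^j$, with $\delta$ small, then $P_\eta$ contracts by a factor $e^{-c\eta}$. A forcing of size $\varepsilon$ in such a recursion thus produces a solution of size $\cO(\varepsilon/\eta)$ for all $n$. Both $S-P_\eta$ and $\eta Q_\eta$ equal $\eta^2\cL_2+\cO(\eta^3)$. This gives first $F_n=\cO(\eta)$. It then shows that the two forcings differ by $\eta^2F_n\cL_2+\cO(\eta^3)=\cO(\eta^3)$, so that $F_n-\eta Q_{n\eta}=\cO(\eta^2)$.

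Each ingredient has precedents. Using a first order weak bound to obtain the next term of the error goes back to Talay and Tubaro \cite{TT}, and Ankirchner and Perko \cite{AP} compute this term for SGD on finite horizons. The recursion for $F_n$ is the one used by Gast, Latella and Massink \cite[proof of Theorem~1]{GLM} for mean field models over a fixed number of steps. That contraction turns local errors into uniform ones is a classical principle, formulated in general by Schuh and Souttar \cite{SS}. Tuning a small weight in a norm to obtain contraction in one step is familiar from triangular matrices and from the proof of Harris' theorem by Hairer and Mattingly \cite{HM}. Our contribution is to combine these devices so that one contraction controls both orders of the error.

\subsection{Outline}

Section~\ref{sec:main} contains the assumptions, the theorem and its proof. Section~\ref{sec:examples} tests the hypotheses on two exactly solvable examples, and Section~\ref{sec:conclusion} concludes. Two short lemmas are proved in Appendix~\ref{sec:lemmas}.

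\section{Main Results}\label{sec:main}

Let $B$ be the closed ball of radius $R$ centered at the origin, and let $C^k(B)$ consist of the restrictions to $B$ of functions that are $C^k$ near $B$. We write $|\cdot|$ for the Euclidean norm and for the operator norm of a multilinear map, and $\|\cdot\|$ for the supremum of $|\cdot|$ over $B$.

\begin{assumption}\label{ass:main}
There are constants $\gamma,G>0$ such that:
\begin{enumerate}[(1)]
\item $f\in C^5(B)$, $\nabla f(0)=0$, and $\nabla^2f\succeq\gamma I$ on $B$;
\item the stochastic gradients are jointly measurable and unbiased, $\|\nabla f(\cdot;\xi)\|\le G$ for all $\xi\in\Xi$, and $\Sigma\in C^2(B)$.
\end{enumerate}
\end{assumption}

We call a step size $\eta>0$ \emph{confining} if $x-\eta\nabla f(x;\xi)\in B$ for all $x\in B$ and $\xi\in\Xi$. The next assumption serves only to produce confining step sizes.

\begin{assumption}\label{ass:conf}
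Each $f(\cdot;\xi)$ is $\gamma$-strongly convex on $B$, and $|\nabla f(0;\xi)|\le b$ for all $\xi$, where $b>0$ and $R>16b/(3\gamma)$.
\end{assumption}

Both assumptions hold in the setting of \cite[Theorem~2]{FGLLL}. The convexity, the unbiasedness, the minimum at the origin and the conditions on $b$ are assumed there. The remaining regularity and the bound $G$ follow from $f(\cdot;\xi)\in C^7(B)$, as there are finitely many mini-batches. If $\Xi$ is allowed to be infinite, the proof in \cite{FGLLL} likewise needs a uniform gradient bound, together with $f\in C^7(B)$ and $\Sigma\in C^4(B)$.

Assumption~\ref{ass:main} is in force from now on. In the lemmas and in Theorem~\ref{thm:main}, $C$ denotes a constant that depends only on $f$, $\Sigma$, $\gamma$, $G$ and $B$.

\subsection{Contraction of the Gradient Flow}\label{sec:flow}

Let $\Phi_t$ be the flow of $\dot y=-\nabla f(y)$. Since $y\cdot\nabla f(y)\ge\gamma|y|^2$ on $B$, it maps $B$ into itself for all $t\ge0$, and $|\Phi_t(x)|\le e^{-\gamma t}|x|$. The flow of a $C^4$ vector field is jointly $C^4$ in $(t,x)$ \cite[Theorem~6.1]{Teschl}. Define
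\[
P_t\psi=\psi\circ\Phi_t,\qquad Q_t\psi=\int_0^tP_{t-s}\cL_2P_s\psi\dd s .
\]
Then $P_{t+s}=P_tP_s$, $\|P_t\psi\|\le\|\psi\|$ and $\partial_tP_t\psi=P_t\cL_1\psi$. Integrating \eqref{eq:transport} along the characteristic $s\mapsto(\Phi_{t-s}(x),s)$ gives
\begin{equation}\label{eq:PQ}
u_0(\cdot,t)=P_t\varphi,\qquad u_1(\cdot,t)=Q_t\varphi .
\end{equation}
Splitting the integral that defines $Q_{t+\eta}$ at $s=\eta$ gives
\begin{equation}\label{eq:split}
Q_{t+\eta}=Q_tP_\eta+P_tQ_\eta .
\end{equation}

The following two lemmas are proved in Appendix~\ref{sec:lemmas}. The first is the source of all uniformity in time. The second is a standard confinement estimate; compare \cite[Lemma~1]{LW}.

\begin{lemma}\label{lem:contract}
There is $\delta\in(0,1]$, depending only on $f$, $\gamma$ and $B$, such that the seminorms
\[
[\psi]_k:=\sum_{j=1}^k\delta^j\|\nabla^j\psi\|
\]
satisfy $[P_t\psi]_k\le e^{-\gamma t/2}[\psi]_k$ for all $t\ge0$, $1\le k\le4$ and $\psi\in C^k(B)$.
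\end{lemma}

\begin{lemma}\label{lem:confine}
Under Assumption~\ref{ass:conf}, a step size $\eta$ is confining whenever
\[
\eta\le\eta_1:=\min\Bigl\{\frac1{2\gamma},\ \frac{2R(\gamma R-b)}{G^2}\Bigr\}.
\]
\end{lemma}

We fix $\delta$ as in Lemma~\ref{lem:contract}. The operator $\cL_i$ has order $i$, has $C^2$ coefficients, and has no term of order zero. The product rule therefore gives
\begin{equation}\label{eq:ops}
\|\cL_i\psi\|\le C[\psi]_i,\qquad [\cL_i\psi]_k\le C[\psi]_{k+i}\qquad\text{for } i,k\in\{1,2\}.
\end{equation}

\subsection{Weak Expansion of SGD with Constant Step Size}

For a confining $\eta$, the operator
\[
S\psi(x)=\E_\xi\,\psi\bigl(x-\eta\nabla f(x;\xi)\bigr)
\]
acts on bounded measurable functions on $B$. It satisfies $\|S\psi\|\le\|\psi\|$, and $S^n\varphi(x)=\E_x\varphi(X_n)$ by the Markov property. We first compare $S$, $P_\eta$ and $Q_\eta$.

\begin{lemma}\label{lem:step}
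Let $\eta$ be confining. Then
\begin{align}
\|(S-P_\eta)\psi\|&\le C\eta^2[\psi]_2&&\text{for }\psi\in C^2(B),\label{eq:a}\\
\|(S-P_\eta-\eta^2\cL_2)\psi\|&\le C\eta^3[\psi]_3&&\text{for }\psi\in C^3(B),\label{eq:b}\\
\|(Q_\eta-\eta\cL_2)\psi\|&\le C\eta^2[\psi]_3&&\text{for }\psi\in C^3(B).\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
Fix $x\in B$ and write $g=\nabla f(x;\xi)$. For $0\le s\le\eta$ the point $x-sg$ lies in $B$ by convexity, so we may set $h(s)=\E_\xi\psi(x-sg)-P_s\psi(x)$. If $\psi\in C^j(B)$ with $1\le j\le3$, then
\[
h^{(j)}(s)=(-1)^j\,\E_\xi\nabla^j\psi(x-sg)(g,\dots,g)-P_s\cL_1^j\psi(x),
\]
so $|h^{(j)}|\le C[\psi]_j$ by $|g|\le G$ and \eqref{eq:ops}. We have $h(0)=0$, and $h'(0)=0$ because $\E_\xi g=\nabla f(x)$. Moreover,
\[
\E_\xi\nabla^2\psi(g,g)=\nabla^2\psi(\nabla f,\nabla f)+\Tr(\Sigma\nabla^2\psi),\qquad
\cL_1^2\psi=\nabla^2\psi(\nabla f,\nabla f)+\tfrac12\nabla|\nabla f|^2\cdot\nabla\psi,
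\]
so $h''(0)=2\cL_2\psi(x)$. Taylor's formula for $h(\eta)=(S-P_\eta)\psi(x)$ gives \eqref{eq:a} and \eqref{eq:b}.

For \eqref{eq:c}, use $P_t=I+\int_0^tP_r\cL_1\dd r$ twice to write, for $0\le s\le\eta$,
\[
P_{\eta-s}\cL_2P_s\psi-\cL_2\psi
=\int_0^sP_{\eta-s}\cL_2P_r\cL_1\psi\dd r+\int_0^{\eta-s}P_r\cL_1\cL_2\psi\dd r .
\]
Both integrands are bounded by $C[\psi]_3$, by \eqref{eq:ops} and Lemma~\ref{lem:contract}. Now integrate over $s\in[0,\eta]$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main} there is a constant $C$ such that, for every confining $\eta\le1/\gamma$ and every $\varphi\in C^4(B)$,
\[
\sup_{n\ge0}\,\sup_{x\in B}\,\bigl|\E_x\varphi(X_n)-u^1(x,n\eta)\bigr|\le C\|\varphi\|_{C^4(B)}\,\eta^2 .
\]
\end{theorem}

\begin{proof}
For a linear map $T$ from $C^k(B)$ to bounded functions on $B$, let $\|T\|_k\in[0,\infty]$ be the least constant such that $\|T\psi\|\le\|T\|_k[\psi]_k$ for all $\psi$. For $k\le4$, Lemma~\ref{lem:contract} gives $\|TP_\eta\|_k\le e^{-\gamma\eta/2}\|T\|_k$. Summing a geometric series, and using $1-e^{-\gamma\eta/2}\ge\gamma\eta/4$, we see that every sequence of such maps with $T_0=0$ satisfies
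\begin{equation}\label{eq:sum}
\sup_n\|T_n\|_k\le\frac4{\gamma\eta}\,\sup_n\|T_{n+1}-T_nP_\eta\|_k .
\end{equation}

Apply this first to $F_n=S^n-P_{n\eta}$, with $k=2$. Since $F_{n+1}-F_nP_\eta=S^n(S-P_\eta)$, estimate \eqref{eq:a} yields
\begin{equation}\label{eq:first}
\sup_n\|F_n\|_2\le C\eta .
\end{equation}

Apply it next to $E_n=F_n-\eta Q_{n\eta}$, with $k=4$. By \eqref{eq:split},
\begin{align*}
E_{n+1}-E_nP_\eta&=S^n(S-P_\eta)-\eta P_{n\eta}Q_\eta\\
&=S^n(S-P_\eta-\eta^2\cL_2)-\eta P_{n\eta}(Q_\eta-\eta\cL_2)+\eta^2F_n\cL_2 .
\end{align*}
Each of the three terms is at most $C\eta^3$ in $\|\cdot\|_4$. For the first two, this follows from \eqref{eq:b} and \eqref{eq:c}. For the third, \eqref{eq:first} and \eqref{eq:ops} give $\|F_n\cL_2\psi\|\le C\eta[\cL_2\psi]_2\le C\eta[\psi]_4$. Hence $\sup_n\|E_n\|_4\le C\eta^2$ by \eqref{eq:sum}. This is the claim, because $E_n\varphi(x)=\E_x\varphi(X_n)-u^1(x,n\eta)$ by \eqref{eq:PQ}.
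\end{proof}

It remains to compare the ranges of step sizes. In \cite{FGLLL}, estimate \eqref{eq:goal} is stated for
\[
\eta\le\eta_0:=\min\Bigl\{\frac1{2\gamma},\ \frac{3R}{8b},\ \frac{3\gamma R^2/8-2bR}{2\gamma bR+b^2}\Bigr\}.
\]
Lemma~1 there asserts that these step sizes are confining. Its proof uses the inequality $|\nabla f(x;\xi)|\le b+\gamma|x|$, which does not follow from strong convexity. Part (i) below recovers the whole range when that inequality does hold, and part (ii) settles the general case.

\begin{corollary}\label{cor:range}
Let Assumptions~\ref{ass:main} and~\ref{ass:conf} hold, and let $\varphi:\R^d\to\R$ be measurable with $\varphi|_B\in C^4(B)$.
\begin{enumerate}[(i)]
\item Estimate \eqref{eq:goal} holds, with a constant independent of $\eta$, for all $\eta\le\eta_1$ and for all confining $\eta\le\eta_0$. If $G\le b+\gamma R$, then $\eta_0\le\eta_1$.
\item Estimate \eqref{eq:goal} holds with one constant for all $\eta\le\eta_0$ if and only if $\E_x\varphi(X_n)$ is bounded uniformly in $x\in B$, $n\ge0$ and $\eta\le\eta_0$. In particular, it holds for every bounded $\varphi$.
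\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion of (i) is Theorem~\ref{thm:main} combined with Lemma~\ref{lem:confine}. If $G\le b+\gamma R$, then $b<3\gamma R/16$ gives $2R(\gamma R-b)/G^2>1/\gamma$, so $\eta_1=1/(2\gamma)\ge\eta_0$.

For (ii), Lemma~\ref{lem:contract} and \eqref{eq:ops} give
\begin{equation}\label{eq:dom}
\|\cL_2P_s\varphi\|\le Ce^{-\gamma s/2}[\varphi]_2 .
\end{equation}
By \eqref{eq:PQ}, $u^1$ is therefore bounded uniformly in $x\in B$, $t\ge0$ and $\eta\le\eta_0$, and the condition is necessary. Conversely, the condition bounds the left side of \eqref{eq:goal} by a constant $K$. We have $K\le K\eta_1^{-2}\eta^2$ for $\eta\ge\eta_1$, and smaller $\eta$ are covered by (i).
\end{proof}

\begin{remark}
The expansion of the stationary law in \cite[Corollary~2]{FGLLL} also follows; see \cite{DDB} for earlier expansions of this kind. By \eqref{eq:dom} and dominated convergence, $u_1(x,t)$ tends boundedly to $\varphi_1:=\int_0^\infty(\cL_2P_s\varphi)(0)\dd s$ as $t\to\infty$, while $u_0(x,t)\to\varphi(0)$. Let $\pi$ be any invariant probability measure of \eqref{eq:sgd} on $B$. Integrating the estimate of Theorem~\ref{thm:main} against $\pi$ and letting $n\to\infty$ gives
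\[
\Bigl|\int\varphi\dd\pi-\varphi(0)-\eta\varphi_1\Bigr|\le C\|\varphi\|_{C^4(B)}\,\eta^2 .
\]
\end{remark}

\section{Exactly Solvable Examples}\label{sec:examples}

In both examples $\xi$ takes the values $\pm1$ with equal probability, and Assumptions~\ref{ass:main} and~\ref{ass:conf} hold with $\gamma=b=1$ and $R=8$.

\begin{example}[The condition $\eta\le\eta_0$ alone is not sufficient]\label{ex:step}
Let $d=2$,
\[
f(x;\xi)=\tfrac12x_1^2+5x_2^2+\xi x_1,\qquad \varphi(x)=x_2 .
\]
Here $\eta_0=8/17$, so $\eta=3/10$ meets all the hypotheses of \cite[Theorem~2]{FGLLL}. Each step multiplies the second coordinate by $1-10\eta=-2$. Thus $\E_x\varphi(X_n)=(-2)^nx_2$, whereas $u^1(x,t)=(1-50\eta t)e^{-10t}x_2$ is bounded. The left side of \eqref{eq:goal} is infinite.
\end{example}

\begin{example}[Three derivatives of $\varphi$ are not sufficient]
Let $d=1$,
\[
f(x;\xi)=\tfrac12x^2+\xi x,\qquad \varphi(x)=|x|^p,\quad 3<p<4 .
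\]
Then $\varphi\in C^3$, and $u^1(0,t)=0$ because $\varphi(0)=\varphi'(0)=\varphi''(0)=0$. For $\eta<1$, the recursion $\E_0X_{n+1}^2=(1-\eta)^2\E_0X_n^2+\eta^2$ shows that $\E_0X_n^2\to\eta/(2-\eta)$. By Jensen's inequality,
\[
\liminf_{n\to\infty}\E_0\varphi(X_n)\ge(\eta/2)^{p/2},
\]
which is not $\cO(\eta^2)$. So $C^4$ cannot be replaced in Theorem~\ref{thm:main} by $C^{3,\alpha}$ for any $\alpha<1$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The uniform-in-time weak expansion of SGD follows from a contractive recursion applied twice, first to the error of the gradient flow and then to the error that remains after the correction $\eta u_1$. The argument uses strong convexity only to keep the dynamics in a ball and to make the flow a contraction. It would be interesting to carry it over to momentum methods, where the Euclidean norm would have to be replaced by one adapted to the dynamics.

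\appendix

\section{Proofs of the Lemmas in Section~\ref{sec:flow}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
By the semigroup property it suffices to treat $0\le t\le1$. For $v\in\R^d$, the vector $w=\nabla\Phi_t(x)v$ solves $\dot w=-\nabla^2f(\Phi_t(x))w$, so $\frac{\mathrm d}{\mathrm dt}|w|^2\le-2\gamma|w|^2$. Also $\Phi_t(x)=x-\int_0^t\nabla f(\Phi_s(x))\dd s$, and the integrand is $C^4$ on the compact set $[0,1]\times B$. These two facts give
\[
\|\nabla\Phi_t\|\le e^{-\gamma t},\qquad \|\nabla^l\Phi_t\|\le Ct\quad(l=2,3,4).
\]
Let $1\le j\le k$. By the chain rule, $\nabla^j(\psi\circ\Phi_t)$ is the sum of $(\nabla^j\psi\circ\Phi_t)(\nabla\Phi_t,\dots,\nabla\Phi_t)$ and finitely many terms
\[
(\nabla^i\psi\circ\Phi_t)(\nabla^{l_1}\Phi_t,\dots,\nabla^{l_i}\Phi_t),\qquad 1\le i<j,\quad l_1,\dots,l_i\ge1,\quad l_1+\dots+l_i=j .
\]
In each of these terms some $l_m$ is at least $2$, which contributes a factor $Ct$. Hence there is $M>0$, depending only on $f$, $\gamma$ and $B$, such that
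\[
\|\nabla^jP_t\psi\|\le e^{-\gamma t}\Bigl(\|\nabla^j\psi\|+Mt\sum_{i=1}^{j-1}\|\nabla^i\psi\|\Bigr),\qquad 0\le t\le 1.
\]
Take $\delta=\min\{1,\gamma/(6M)\}$, multiply by $\delta^j$, and sum over $j\le k$. We have $\delta^j\le\delta\cdot\delta^i$ for $i<j$, and each $i$ occurs for at most three values of $j$. Therefore
\[
[P_t\psi]_k\le e^{-\gamma t}(1+3M\delta t)[\psi]_k\le e^{-\gamma t/2}[\psi]_k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
Let $x\in B$ and $g=\nabla f(x;\xi)$. Strong convexity gives $x\cdot g\ge\gamma|x|^2-b|x|$. For $\eta\le\eta_1$ we have $1-2\gamma\eta\ge0$, and so
\[
|x-\eta g|^2\le(1-2\gamma\eta)|x|^2+2\eta b|x|+\eta^2G^2\le R^2-2\eta R(\gamma R-b)+\eta^2G^2\le R^2 .\qedhere
\]
\end{proof}

\end{document}
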